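# Coresets for Clustering in Graphs Excluding a Complete Bipartite Minor

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the treewidth bound for $k$-Median coresets in graph metrics can be improved. Our main result is that in edge-weighted graphs with no $K_{s,m}$ minor, the worst-case size of an $\epsilon$-coreset is $\tilde\Theta(k\,s\log m/\epsilon^2)$, for all $k\ge1$, $s\ge 2$, $\epsilon\le 1/30$ and $m\ge (s/\epsilon)^{20}$. The lower bound comes from an explicit unweighted graph, and it multiplies two factors that were previously known to be necessary only separately. The upper bound holds for all $m\ge s\ge2$ and improves the known dependence on $m$ exponentially. It rests on a new bound for the VC-dimension of metric balls.

As a consequence, we identify the obstruction to small coresets in every graph. Let $\beta$ be the largest $t$ such that $K_{t,2^t}$ is a minor of the graph. For one center and $\epsilon=1/10$, the coreset size under the worst edge lengths and data lies between $\Omega(\beta)$ and $\tilde O(\beta^2)$, and neither exponent can be improved.

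## 1 Introduction

We ask which feature of a graph determines the size of coresets for clustering in its shortest-path metric. Baker et al. [2] constructed coresets whose size is linear in the treewidth, and found graphs that need this size. We replace treewidth by a parameter that can be far smaller, and prove lower bounds that limit any further improvement.

**Coresets for $k$-Median.** Let $G=(V,E)$ be a graph with positive edge lengths and shortest-path distance $d$. For a data set $X\subseteq V$ and a set $C\subseteq V$ of $k$ centers, let
$$\mathrm{cost}(X,C):=\sum_{x\in X}d(x,C),\qquad d(x,C):=\min_{c\in C}d(x,c).$$
An *$\epsilon$-coreset* is a set $D\subseteq V$ with weights $w:D\to\mathbb R_+$ such that every such $C$ satisfies
$$\mathrm{cost}(D,C):=\sum_{x\in D}w(x)\,d(x,C)\in(1\pm\epsilon)\cdot\mathrm{cost}(X,C).$$
Its size is $|D|$. We write $\tilde O(f)$ for $O(f\cdot\operatorname{polylog}f)$.

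**Clustering in Graph Metrics.** The known upper bounds have the form $\tilde O(k\epsilon^{-2}\cdot p)$. The parameter $p$ may be $\log|V|$ [12], the treewidth [11], or the order of an excluded clique minor [8]. On the other side, size $\Omega(kt/\epsilon)$ is needed in some graphs of treewidth $t$ [2]. Size $\Omega(k\epsilon^{-2}\log n)$ is needed in some $n$-point metrics, provided $n\ge\epsilon^{-5}$ and $\log k=O(\log n)$ [10].

These results describe the worst graph in a family, and they do not say which graphs are hard. For instance, glue many copies of a large clique along edges, in a tree-like pattern. All three parameters are then large, yet we shall see that the logarithm of the clique size suffices.

The hard instance of Baker et al. suggests a different parameter. It is built from a bipartite gadget with $t$ vertices on one side and $2^t$ on the other. We therefore exclude a complete bipartite minor $K_{s,m}$ and keep track of its two sides separately.

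### 1.1 Our Results

Our first result is a lower bound. It is information-theoretic, and it allows the coreset to use vertices outside the data set.

**Theorem 1.1** (Coreset Size Lower Bound; see Theorem 4.1). *Let $k\ge1$, $s\ge2$, $0<\epsilon\le1/30$ and $m\ge(s/\epsilon)^{20}$. There is an unweighted $K_{s,m}$-minor-free graph with a data set for which every $\epsilon$-coreset for $k$-Median has size $\Omega(k\,s\log m/\epsilon^2)$.*

The lower bounds quoted above yield at best $\Omega(ks/\epsilon+k\log m/\epsilon^2)$ for this family. Our second result shows that the product is the right answer.

**Theorem 1.2** (Coresets for Graph $k$-Median; see Theorem 3.1). *Let $m\ge s\ge2$, $k\ge1$ and $0<\epsilon<1$. Every data set in an edge-weighted $K_{s,m}$-minor-free graph has an $\epsilon$-coreset for $k$-Median of size $\tilde O(k\,s\log m/\epsilon^2)$.*

To our knowledge, the best previous bound was $\tilde O(km/\epsilon^2)$, obtained from [8] by excluding $K_{s+m}$. Up to the factors hidden by $\tilde O$, Theorem 1.2 contains all three earlier bounds. Take $s=2$ and $m=|V|$ for general graphs, and $s=m$ for bounded treewidth or an excluded clique minor.

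The two theorems also locate the cost of treewidth. The *adhesion* of a tree decomposition is the largest number of vertices shared by two adjacent bags. The coreset size is nearly linear in the adhesion, while the bag size enters only through its logarithm.

**Corollary 1.3** (Width versus Adhesion; see Corollary 3.4 and Theorem 4.1). *Let $1\le a<m$. Graphs that have a tree decomposition with bags of size at most $m$ and adhesion at most $a$ admit $\epsilon$-coresets of size $\tilde O(k\,a\log m/\epsilon^2)$. If $\epsilon\le1/30$ and $m\ge((a+1)/\epsilon)^{20}$, then some such graph requires size $\Omega(k\,a\log m/\epsilon^2)$.*

Finally, we obtain a statement about each individual graph. Define
$$\beta(G):=\max\{t: K_{t,2^t}\text{ is a minor of }G\}.$$
This is at most the treewidth, and at most $\log|V|$.

**Theorem 1.4** (Bounds for Every Graph; see Section 4.1). *Let $G$ be a connected graph with $\beta=\beta(G)\ge2$.*

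1. *For all edge lengths, data sets, $k$ and $\epsilon$, there is an $\epsilon$-coreset of size $\tilde O(k\beta^2/\epsilon^2)$.*
2. *For some edge lengths and data set, every $\frac1{10}$-coreset for 1-Median has size $\Omega(\beta)$.*

*The exponent of $\beta$ cannot be improved in either item.*

Thus, up to a square, the gadget of [2] is the only reason for a graph to need large coresets, and the square is unavoidable.

### 1.2 Technical Contributions

Our hard instance has two levels. Fewer than $m$ *hubs* encode subsets of the data, and each candidate center is attached to $s-1$ hubs that it selects independently. There are $m^{\Omega(s)}$ such centers, which is enough to detect the error of any small coreset. However, their degree is too low for them to form the large side of a $K_{s,m}$ minor.

The harder task is to show that no other construction does substantially better. By a theorem of Cohen-Addad et al. [8], it suffices to bound the VC-dimension $\mathrm{vc}(G)$ of metric balls.

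**Theorem 1.5** (VC-Dimension Bound; see Theorem 3.3 and Proposition 4.3). *For $m\ge s\ge2$, every edge-weighted $K_{s,m}$-minor-free graph satisfies*
$$\mathrm{vc}(G)=O\Big(s\log m\cdot\log\Big(2+\frac{s}{\log m}\Big)\Big).$$
*For $m\ge2^s$, the largest VC-dimension of such a graph is $\Theta(s\log m)$.*

The classical argument [7, 5] turns a shattered set of terminals into a clique minor with one branch set per terminal. We need exponentially more branch sets than there are terminals. We obtain them as Voronoi cells of the centers of balls.

Consider many balls that all contain a terminal $a$, and walk from one of their centers towards $a$. We want the walk to enter a prescribed branch set on the small side of the minor. It may instead run into the cell of another of these balls. To prevent this, we add further balls whose cells intercept the walk first.

To find these balls, we list all balls by how early they would intercept the walk. A short prefix of this list is likely to avoid all the competing balls. Nevertheless, the prefix is a dense enough family to shatter a random set of terminals. It therefore contains a ball with exactly the terminals needed to join the prescribed branch set.

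Two gaps remain. For $s^2\le m<2^s$, our bounds on the VC-dimension differ by a factor of at most $O(\log s)$. For $m<(s/\epsilon)^{20}$, we do not claim that Theorem 1.2 is tight.

### 1.3 Related Work

Coresets whose size is independent of the input were extended from bounded treewidth [2] to excluded minors by Braverman et al. [6], and were made smaller in [11, 8]. For recent bounds in Euclidean and doubling metrics, see [14].

Balls in $K_h$-minor-free graphs have VC-dimension at most $h-1$ [7, 5], and Le and Wulff-Nilsen [17] treat related set systems. For graphs of bounded genus, the number of distance profiles obeys polynomial bounds whose exponent does not depend on the genus [15, 16]. The two sides of $K_{s,m}$ also play different roles in bounds on weak coloring numbers [13]. These bounds on profiles and coloring numbers treat the genus or the excluded minor as a constant, whereas our concern is the dependence on it.

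Several of our ingredients are borrowed. The exchange property of shortest paths in Section 3.2 underlies [7, 5], and minors formed from Voronoi cells appear, for example, in [9]. Lemma 3.6 combines a product-measure version of Pajor's inequality [18] with the multiple-exposure argument of Bollobás and Thomason [4]. Our lower bounds follow [2] in comparing two center sets, and [10] in using discrepancy to obtain the factor $\epsilon^{-2}$. Lemma 4.2 uses four-wise independence [1] and the fourth moment method [3].

## 2 Preliminaries

Graphs are finite, undirected and connected, and edge lengths are positive. The parameters $k,s,m$ are integers, and $\log$ is to base 2. A vertex set is *connected* if it induces a connected subgraph. Two disjoint vertex sets are *adjacent* if an edge joins them.

**Definition 2.1** (Minor). A graph $F$ is a minor of $G$ if there are disjoint, nonempty, connected subsets of $V(G)$, one for each vertex of $F$, such that adjacent vertices of $F$ receive adjacent sets. These are the *branch sets*.

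A 2-connected minor of $G$ is a minor of one of the 2-connected components of $G$. This standard fact applies to $K_{s,m}$ whenever $s,m\ge2$.

**Definition 2.2** (VC-Dimension). A set family $\mathcal U$ *shatters* a set $J$ if every subset of $J$ equals $T\cap J$ for some $T\in\mathcal U$. For $x\in V$ and $r\in\mathbb R$, let $B(x,r):=\{y\in V:d(x,y)\le r\}$. Then $\mathrm{vc}(G)$ is the largest size of a set shattered by the family of all these balls.

Since $V$ is finite, using open balls or their complements gives the same value.

## 3 Coresets for $k$-Median in $K_{s,m}$-Minor-Free Graphs

This section proves the upper bound.

**Theorem 3.1** (Coreset for Graph $k$-Median). *Let $m\ge s\ge2$, $k\ge1$ and $0<\epsilon<1$, and let $G$ be an edge-weighted $K_{s,m}$-minor-free graph. Every $X\subseteq V$ has an $\epsilon$-coreset for $k$-Median of size $\tilde O(k\,s\log m/\epsilon^2)$.*

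We use the following published result.

**Lemma 3.2** (Theorem 1.1 of [8]). *If the balls of a metric space have VC-dimension $\Delta$, then every data set in it has an $\epsilon$-coreset for $k$-Median of size $\tilde O(k\Delta/\epsilon^2)$.*

The other ingredient is proved in Section 3.1.

**Theorem 3.3** (VC-Dimension). *Let $m\ge s\ge2$, and put*
$$t:=\lceil100\ln(10^4m^3)\rceil,\qquad\lambda:=\lceil\ln(2+s/\ln m)\rceil.$$
*Every edge-weighted graph $G$ with $\mathrm{vc}(G)\ge32\,t(\lambda+1)s$ has a $K_{s,m}$ minor.*

*Proof of Theorem 3.1.* Theorem 3.3 gives $\mathrm{vc}(G)=O(s\log s\log m)$. Now apply Lemma 3.2. ∎

**Corollary 3.4.** *Let $1\le a<m$. A graph that has a tree decomposition with bags of size at most $m$ and adhesion at most $a$ is $K_{a+1,m}$-minor-free. Hence it admits $\epsilon$-coresets of size $\tilde O(k\,a\log m/\epsilon^2)$.*

*Proof.* Suppose the minor exists. Each edge of the decomposition tree defines a separator, which meets at most $a$ branch sets. Since $K_{a+1,m}$ is $(a+1)$-connected, the remaining branch sets all lie on one side of this separator. Orient the edge towards that side.

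Some bag has no outgoing edge. A branch set missing this bag would lie strictly beyond one of its separators, and the corresponding edge would be outgoing. So the bag meets all $a+1+m$ branch sets, which contradicts its size. ∎

### 3.1 Bounding the VC-Dimension

We now prove Theorem 3.3. Fix a shattered set $H$ of exactly $32t(\lambda+1)s$ vertices, called *terminals*. We choose a family of subsets of $H$ and read the minor off its Voronoi diagram. Random subsets supply the large side of the minor. Specially chosen subsets, joined through $s$ designated terminals, supply the small side.

**Relating to Voronoi Diagrams.** For each $S\subseteq H$, choose a ball with $B(x_S,r_S)\cap H=S$. Take $R>\max_S r_S$, and attach a new leaf $v_S$ to $x_S$ by an edge of length $R-r_S$. Leaves cannot create a $K_{s,m}$ minor, so it suffices to find one in the enlarged graph. The vertices $v_S$ are distinct, and
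$$a\in S\iff d(v_S,a)\le R\qquad\text{for all }a\in H,\ S\subseteq H.\tag{1}$$

Fix a linear order on $2^H$ for breaking ties. For a vertex $z$, write $T\prec_zS$ if $d(v_T,z)<d(v_S,z)$, or if these distances are equal and $T$ is earlier than $S$. Given a nonempty family $\mathcal F\subseteq2^H$, the *cell* of $S\in\mathcal F$ consists of the vertices $z$ for which $S$ is the $\prec_z$-minimum of $\mathcal F$. The cells partition the vertex set.

For a terminal $a$, let $\Omega_a:=\{T\subseteq H:a\in T\}$. The next lemma is proved in Section 3.2. It is important that its lists do not depend on $\mathcal F$.

**Lemma 3.5** (Structural Lemma). *For each $S\subseteq H$ and $a\in S$, the sets in $\Omega_a$ can be arranged in a list $\mathcal L(S,a)$ that starts with $S$, so that the following hold for every nonempty $\mathcal F\subseteq2^H$.*

1. *Every cell is nonempty and connected.*
2. *If $b\in H$ and $\mathcal F\cap\Omega_b\ne\emptyset$, then the union of the cells of the sets in $\mathcal F\cap\Omega_b$ is connected.*
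3. *Suppose $a\in S\in\mathcal F$ and $a$ is not in the cell of $S$. Then $\mathcal L(S,a)$ contains a member of $\mathcal F\setminus\{S\}$, and the cell of the first such member is adjacent to the cell of $S$.*

We also need the fact that a dense family shatters most sparse sets. It is proved in Section 3.3. A *$q$-random* subset contains each element independently with probability $q$.

**Lemma 3.6** (Shattering a Random Set). *Let $Y$ be a finite set. Let $\nu$ be a distribution on $2^Y$ that includes the elements independently, each with some probability in $[\frac14,\frac34]$. Let $t\ge1$ be an integer, and let $J$ be a $\frac1{4t}$-random subset of $Y$. Then every $\mathcal U\subseteq2^Y$ satisfies*
$$\Pr[\mathcal U\text{ shatters }J]\ge\nu(\mathcal U)^{1/t}.$$

**Sampling the Large Side.** Put
$$M:=100m^3,\qquad\delta:=\frac1{100M},\qquad q:=\frac1{4t},\qquad\mu:=\frac{q|H|}2=4(\lambda+1)s.$$
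Note that $t\ge100\ln(1/\delta)$ and $\mu\ge16$.

Let $J$ be a $q$-random subset of $H$. Split it into $J_0$ and $J_1$ by independent fair coins. For each $j\in[M]$ independently, let $S_j$ be the union of $J_1$ and a uniformly random subset of $H\setminus J$. Thus every $S_j$ contains $J_1$ and avoids $J_0$.

For $a\in S\subseteq H$, let $\nu_{S,a}$ be the distribution on $\Omega_a$ obtained from $S$ by flipping the membership of each terminal other than $a$, independently with probability $(1-q)/2$. Let $\mathcal U(S,a)$ be the shortest prefix of $\mathcal L(S,a)$ whose $\nu_{S,a}$-measure is at least $\delta$. Let $\mathcal U^-(S,a)$ be this prefix without its last member, so that its measure is less than $\delta$.

Call a pair $(j,a)\in[M]\times J_1$ *good* if it satisfies the following three conditions, and *bad* otherwise.

- **(G1)** $\mathcal U(S_j,a)$ shatters $J\setminus\{a\}$.
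- **(G2)** No $S_{j'}$ with $j'\ne j$ belongs to $\mathcal U^-(S_j,a)$.
- **(G3)** Some $j'\ne j$ satisfies $S_{j'}\prec_aS_j$ or $S_{j'}=S_j$.

Let $A_j:=\{a\in J_1:(j,a)\text{ is good}\}$.

**Claim 3.7.** *With positive probability, $|J_0|\ge s$ and at least $M/2$ indices $j$ satisfy $|A_j|\ge(\lambda+1)s$.*

*Proof.* Fix $j$ and $a$, and condition on $a\in J_1$ and $S_j=S$. The experiment treats different terminals independently, and this remains true after conditioning.

A terminal $y\ne a$ belongs to $S_j$ with probability $1/2$ both given $y\in J$ and given $y\notin J$. Hence, after conditioning, $J\setminus\{a\}$ is still a $q$-random subset of $H\setminus\{a\}$. It follows also that each $S_{j'}$ with $j'\ne j$ has distribution $\nu_{S,a}$.

The prefix $\mathcal U(S,a)$ is now fixed. Identify $\Omega_a$ with $2^{H\setminus\{a\}}$ and apply Lemma 3.6. Condition (G1) fails with probability at most
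$$1-\delta^{1/t}\le\frac{\ln(1/\delta)}t\le0.01.$$
By a union bound, (G2) fails with probability at most $M\delta=0.01$.

Next, condition only on $a\in J_1$. The sets $S_1,\dots,S_M$ are exchangeable, and (G3) fails for at most one index. So it fails for $j$ with probability at most $1/M\le0.01$.

Since $\mathbb E|J_1|=\mu$, the expected number of bad pairs is at most $0.03M\mu$. By Markov's inequality, this number exceeds $M\mu/8$ with probability at most $0.24$. Each of $|J_0|$ and $|J_1|$ is binomial with mean $\mu$. By Chebyshev's inequality, each is below $\mu/2$ with probability at most $4/\mu\le1/4$.

With positive probability, none of these three events occurs. Then $|J_0|\ge\mu/2\ge s$, and at most $M/2$ indices lie in more than $\mu/4$ bad pairs. Every other index has $|A_j|\ge\mu/4=(\lambda+1)s$. ∎

Fix an outcome as in Claim 3.7.

**Coloring the Terminals.** We next assign each terminal of $J_1$ to one of the $s$ branch sets on the small side.

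**Claim 3.8.** *There is a coloring $\chi:J_1\to[s]$ such that $\chi(A_j)=[s]$ for at least $m$ indices $j$.*

*Proof.* Color uniformly at random, and fix a set of $(\lambda+1)s$ terminals in $J_1$. Let $u<s$ be the number of colors missing from the first $\lambda s$ of them. Then $\mathbb Eu\le se^{-\lambda}\le\ln m$.

Given these first colors, the last $s$ terminals receive each missing color exactly once with probability
$$\prod_{i=0}^{u-1}\Big(1-\frac is\Big)\cdot\Big(1-\frac us\Big)^{s-u}\ \ge\ \frac{u!}{u^u}\Big(1+\frac u{s-u}\Big)^{-(s-u)}\ \ge\ e^{-2u},$$
where $0^0=1$. By Jensen's inequality, all colors appear with probability at least $e^{-2\mathbb Eu}\ge m^{-2}$. The expected number of indices with $\chi(A_j)=[s]$ is therefore at least $M/(2m^2)\ge m$. ∎

**Building the Minor.** Choose distinct terminals $b_1,\dots,b_s\in J_0$. For every good pair $(j,a)$, condition (G1) provides a set
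$$T_{j,a}\in\mathcal U(S_j,a)\qquad\text{with}\qquad T_{j,a}\cap J=\{a,b_{\chi(a)}\}.\tag{2}$$
Let $\mathcal F$ consist of $S_1,\dots,S_M$ and all the sets $T_{j,a}$. For $i\in[s]$, let $W_i$ be the union of the cells of the members of $\mathcal F$ that contain $b_i$.

Each $W_i$ is nonempty by Claim 3.8 and connected by Lemma 3.5. No $S_j$ contains any $b_i$, and each $T_{j,a}$ contains exactly one. Hence $W_1,\dots,W_s$ are disjoint from each other and from the cells of the sets $S_j$.

Fix a good pair $(j,a)$. We show that the cell of $S_j$ is adjacent to $W_{\chi(a)}$.

The prefix $\mathcal U(S_j,a)$ starts with $S_j$ and also contains $T_{j,a}\ne S_j$. Thus $S_j\in\mathcal U^-(S_j,a)$, and (G2) gives
$$S_{j'}\ne S_j\qquad\text{for all }j'\ne j.\tag{3}$$
By (G3), some $S_{j'}$ then satisfies $S_{j'}\prec_aS_j$, so $a$ is not in the cell of $S_j$. By item 3 of Lemma 3.5, this cell is adjacent to the cell of $T$, the first member of $\mathcal F\setminus\{S_j\}$ in $\mathcal L(S_j,a)$.

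Either $T=T_{j,a}$, or $T$ precedes $T_{j,a}$ and so lies in $\mathcal U^-(S_j,a)$. In the second case, (G2) shows that $T$ is none of the sets $S_{j'}$. In both cases, therefore, $T=T_{j',a'}$ for some good pair $(j',a')$. Since $a\in T\cap J_1$, equation (2) forces $a'=a$. So $T$ contains $b_{\chi(a)}$, and its cell lies in $W_{\chi(a)}$, as required.

Finally, take $m$ indices $j$ with $\chi(A_j)=[s]$. Their sets $S_j$ are distinct by (3). Their cells are therefore disjoint, and each is connected and adjacent to all of $W_1,\dots,W_s$. This is a $K_{s,m}$ minor, and Theorem 3.3 follows. ∎

### 3.2 Proof of the Structural Lemma

*Proof of Lemma 3.5.* Let $y$ lie on a shortest path from $v_S$ to $z$. For every $T$, the triangle inequality gives
$$d(v_T,z)-d(v_S,z)\le d(v_T,y)-d(v_S,y).$$
Ties are broken in the same way at all vertices, so
$$T\prec_yS\ \Longrightarrow\ T\prec_zS.\tag{4}$$

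The cell of $S$ contains $v_S$. If it contains $z$, then by (4) it contains every shortest path from $v_S$ to $z$. This proves item 1.

For $a\in S$, fix a shortest path $P(S,a)$ from $v_S$ to $a$. By (4) and (1),
$$y\in P(S,a)\ \text{ and }\ T\prec_yS\quad\Longrightarrow\quad a\in T.\tag{5}$$
So for $S\in\mathcal F\cap\Omega_b$, the path $P(S,b)$ visits only cells of sets that contain $b$. Every such cell is thus joined to $b$ inside the union of these cells. This proves item 2.

To define $\mathcal L(S,a)$, start the list with $S$ and walk along $P(S,a)$ from $v_S$. At each vertex $y$, append all unlisted sets $T$ with $T\prec_yS$, in increasing $\prec_y$ order. These sets belong to $\Omega_a$ by (5). After the walk, append the rest of $\Omega_a$ in any order.

For item 3, let $y$ be the first vertex of $P(S,a)$ outside the cell of $S$. It exists because $a$ is outside this cell, and it is not $v_S$. Let $T\in\mathcal F$ be the set whose cell contains $y$.

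All earlier vertices of the path lie in the cell of $S$, so no member of $\mathcal F$ was appended at any of them. At $y$, the set $T$ is the $\prec_y$-minimum of $\mathcal F$, so it is appended before any other member of $\mathcal F$. Hence $T$ is the first member of $\mathcal F\setminus\{S\}$ in the list. The edge of the path that enters $y$ joins the cells of $S$ and $T$. ∎

### 3.3 Shattering a Random Set

*Proof of Lemma 3.6.* Let $\mathrm{sh}(\mathcal U)$ be the probability that $\mathcal U$ shatters a $\frac14$-random subset of its ground set. We first show that $\mathrm{sh}(\mathcal U)\ge\nu(\mathcal U)$, by induction on $|Y|$. If $Y=\emptyset$, both sides are $0$ for $\mathcal U=\emptyset$ and $1$ for $\mathcal U=\{\emptyset\}$.

Otherwise, fix $y\in Y$, let $\nu'$ be the marginal of $\nu$ on $Y\setminus\{y\}$, and put
$$\mathcal U_0:=\{T\in\mathcal U:y\notin T\},\qquad\mathcal U_1:=\{T\setminus\{y\}:y\in T\in\mathcal U\}.$$
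Let $I\subseteq Y\setminus\{y\}$. If $\mathcal U_0\cup\mathcal U_1$ shatters $I$, then so does $\mathcal U$. If $\mathcal U_0\cap\mathcal U_1$ shatters $I$, then $\mathcal U$ shatters $I\cup\{y\}$. By induction,
$$\mathrm{sh}(\mathcal U)\ \ge\ \tfrac34\,\nu'(\mathcal U_0\cup\mathcal U_1)+\tfrac14\,\nu'(\mathcal U_0\cap\mathcal U_1)\ \ge\ \nu(\mathcal U).$$
For the last inequality, compare the coefficients of $\nu'(T)$ on its two sides. They are both $1$ if $T$ lies in both families. If $T$ lies in exactly one, they are $\frac34$ and at most $\frac34$, respectively.

Now take $t$ independent copies of $J$. Their union is a $q'$-random set for some $q'\le\frac14$. Every subset of a shattered set is shattered, so
$$\Pr[\mathcal U\text{ shatters }J]^t\ \ge\ \Pr[\mathcal U\text{ shatters the union}]\ \ge\ \mathrm{sh}(\mathcal U)\ \ge\ \nu(\mathcal U).\qquad∎$$

## 4 Size Lower Bounds

We first show that Theorem 3.1 and Corollary 3.4 are nearly tight in all their parameters simultaneously, in the range stated below. We then give a lower bound that applies to every graph.

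**Theorem 4.1** (Lower Bound for $K_{s,m}$-Minor-Free Graphs). *Let $k\ge1$, $s\ge2$, $0<\epsilon\le1/30$ and $m\ge(s/\epsilon)^{20}$. There is an unweighted graph $G$ with a data set $X$ such that:*

1. *$G$ has a tree decomposition with bags of size at most $m$ and adhesion at most $s-1$. In particular, $G$ is $K_{s,m}$-minor-free.*
2. *Every $\epsilon$-coreset $D\subseteq V$ for $k$-Median on $X$ has size $\Omega(k\,s\log m/\epsilon^2)$.*

We need a small family of sign vectors that detects omitted points, no matter how the other points are reweighted.

**Lemma 4.2.** *Let $h\ge4$ be a power of two, and let $L\ge1$ be an integer. There is a set $\Sigma\subseteq\{\pm1\}^{Lh}$ with $\Sigma=-\Sigma$ and $|\Sigma|\le2^Lh^4$ that has the following property. If at least $z$ coordinates of $u\in\mathbb R^{Lh}$ equal $1$, then some $\sigma\in\Sigma$ satisfies $\langle u,\sigma\rangle\ge z/\sqrt{3h}$.*

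*Proof.* Let $f$ be a uniformly random polynomial of degree at most 3 over $\mathbb F_h$, and fix a nonzero $\mathbb F_2$-linear map $\phi:\mathbb F_h\to\mathbb F_2$. The vector $\xi:=((-1)^{\phi(f(x))})_{x\in\mathbb F_h}$ takes at most $h^4$ values. Its coordinates are four-wise independent uniform signs. Let $\Sigma$ consist of all vectors $(\tau_1\xi,\dots,\tau_L\xi)$, where $\xi$ is one of these values and $\tau\in\{\pm1\}^L$.

Write $u=(u_1,\dots,u_L)$ with $u_l\in\mathbb R^h$, and let $z_l\le h$ count the coordinates of $u_l$ that equal 1. The variable $Q_l:=\langle u_l,\xi\rangle$ satisfies $\mathbb EQ_l^2=\|u_l\|_2^2$ and $\mathbb EQ_l^4\le3\|u_l\|_2^4$. Hölder's inequality gives $\mathbb EQ_l^2\le(\mathbb E|Q_l|)^{2/3}(\mathbb EQ_l^4)^{1/3}$. Therefore
$$\mathbb E|Q_l|\ge\frac{\|u_l\|_2}{\sqrt3}\ge\sqrt{\frac{z_l}3}\ge\frac{z_l}{\sqrt{3h}}.$$
So some value of $\xi$ satisfies $\sum_l|Q_l|\ge z/\sqrt{3h}$. Choose each $\tau_l$ so that $\tau_lQ_l=|Q_l|$. ∎

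*Proof of Theorem 4.1.* Let $h$ be the largest power of two with $h\le1/(192\epsilon^2)$. Then $h\ge4$. Put
$$r:=s-1,\qquad L:=\lfloor\tfrac14\log m\rfloor,\qquad N:=rLh=\Theta(s\log m/\epsilon^2),$$
and take $\Sigma$ from Lemma 4.2.

The graph consists of a root $o$ and $k$ disjoint *copies*. Copy $i$ has three kinds of vertices.

- **Data points.** For each $j\in[r]$ there is a group $X_{ij}$ of $Lh$ vertices, identified with the coordinates of $\mathbb R^{Lh}$.
- **Hubs.** For each $j\in[r]$ there is a set $Y_{ij}$ with $N$ vertices of each *type* $\sigma\in\Sigma$. A hub in $Y_{ij}$ of type $\sigma$ is adjacent to $o$ and to every $x\in X_{ij}$ with $\sigma_x=1$.
- **Selectors.** There is one vertex for each tuple in $Y_{i1}\times\dots\times Y_{ir}$, adjacent to the $r$ hubs in the tuple.

Let $X$ be the set of all $kN$ data points. Since $\Sigma=-\Sigma$, every data point has a neighbor, so $G$ is connected.

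The graph is bipartite with the hubs on one side, and all hubs are adjacent to $o$. This determines the distances from a selector $c$. A hub is at distance 1 if it is adjacent to $c$, and at distance 3 otherwise. A non-hub other than $c$ is at distance 2 if it shares a neighbor with $c$, and at distance 4 otherwise.

**Minor Analysis.** For each copy, form a main bag from its data points, its hubs and $o$. Its size is
$$1+N+rN|\Sigma|\ \le\ 3r^2L2^Lh^5\ \le\ 3s^24^Lh^5\ <\ s^2\epsilon^{-10}\sqrt m\ \le\ m.$$
Arrange the main bags in a path. Consecutive ones share only $o$. For each selector, attach to the main bag of its copy a bag containing the selector and its $s-1$ neighbors. This is a tree decomposition with adhesion at most $s-1$. By Corollary 3.4, $G$ has no $K_{s,m}$ minor.

**Error Analysis.** Let $(D,w)$ be an $\epsilon$-coreset, and set $w=0$ outside $D$. Call a copy *light* if it contains fewer than $N$ vertices of $D$. Let $z$ be the number of data points that lie in light copies and are not in $D$. A copy containing $n_i$ vertices of $D$ contributes at least $N-n_i$ to $z$, whether or not it is light. Hence
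$$z\ge kN-|D|.\tag{6}$$

We choose two selectors $c_i^+$ and $c_i^-$ in each copy $i$. If the copy is not light, let them be the same arbitrary selector.

Suppose copy $i$ is light. For each $j\in[r]$, apply Lemma 4.2 to $u^{ij}:=(1-w(x))_{x\in X_{ij}}$ and obtain $\sigma^{ij}\in\Sigma$ with
$$\langle u^{ij},\sigma^{ij}\rangle\ge|X_{ij}\setminus D|/\sqrt{3h}.$$
Call a hub *blocked* if it belongs to $D$ or is adjacent to a selector in $D$. Only vertices of copy $i$ can block a hub of $Y_{ij}$, and each blocks at most one. So fewer than $N$ hubs of $Y_{ij}$ are blocked, and we can choose unblocked hubs $y_{ij}^\pm\in Y_{ij}$ of types $\pm\sigma^{ij}$. Let $c_i^\pm$ be the selector of the tuple $(y_{i1}^\pm,\dots,y_{ir}^\pm)$.

Put $C^\pm:=\{c_1^\pm,\dots,c_k^\pm\}$. A data point $x\in X_{ij}$ in a light copy satisfies
$$d(x,C^\pm)=3\mp\sigma^{ij}_x.$$
Every other vertex of $X\cup D$ is equally far from $C^+$ and $C^-$. Indeed, for a light copy $i$, both $c_i^+$ and $c_i^-$ are at distance 2 from $o$ and at distance 3 from the hubs in $D$. They are both at distance 4 from the selectors in $D$ and from the data points of other copies.

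Write $\mathrm{err}(C):=\mathrm{cost}(X,C)-\mathrm{cost}(D,C)$. It follows that
$$\mathrm{err}(C^-)-\mathrm{err}(C^+)=2\sum_{i\text{ light}}\sum_{j=1}^r\langle u^{ij},\sigma^{ij}\rangle\ \ge\ \frac{2z}{\sqrt{3h}}.$$
On the other hand, $\mathrm{cost}(X,C^\pm)\le4kN$, so the coreset guarantee bounds the left side by $8\epsilon kN$. Thus $z\le4\epsilon\sqrt{3h}\cdot kN\le kN/2$. By (6), $|D|\ge kN/2=\Omega(k\,s\log m/\epsilon^2)$. ∎

The proof never uses the signs of the weights, and it only compares two center sets. It therefore applies also to coresets with negative weights or an additive offset.

A simpler version of the graph gives the lower bound in Theorem 1.5.

**Proposition 4.3.** *For $s\ge2$ and $m\ge4s$, some unweighted $K_{s,m}$-minor-free graph has VC-dimension at least $(s-1)\lfloor\log(m/2s)\rfloor$.*

*Proof.* Let $L:=\lfloor\log(m/2s)\rfloor$. Use a single copy with $s-1$ groups of $L$ data points. Give each group one hub for each of its subsets, adjacent to that subset and to the root. Add selectors as before. The main bag has size at most $1+(s-1)2^{L+1}\le m$, so there is no $K_{s,m}$ minor. The balls of radius 2 around the selectors shatter the data points. ∎

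### 4.1 Lower Bound for Every Graph

**Theorem 4.4** (Lower Bound from a Bipartite Minor). *Let $t\ge2$, and let $G$ be a connected graph with a $K_{t,2^t}$ minor. There are positive edge lengths and a data set for which every $\frac1{10}$-coreset $D\subseteq V$ for 1-Median has size at least $\frac12\lfloor t/2\rfloor$.*

*Proof.* Let $n:=\lfloor t/2\rfloor$. Since $n+1\le t$ and $n2^n\le2^t$, the graph has a $K_{n+1,\,n2^n}$ minor. As $G$ is connected, we may enlarge the branch sets until they partition $V$. Call those on one side $A_0,\dots,A_n$. Call those on the other side $W_{\sigma,i}$, for $\sigma\in\{\pm1\}^n$ and $i\in[n]$. Let $X$ contain one vertex from each of $A_1,\dots,A_n$.

First assign provisional lengths:

- $0$ to edges inside a branch set;
- $1$ to edges between $A_0$ and any $W_{\sigma,i}$;
- $2-\sigma_j$ to edges between $A_j$ and $W_{\sigma,i}$, for $j\ge1$;
- $3$ to all other edges.

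Let $d_0$ be the resulting distance. Every edge of length 1 crosses between the two sides. Hence a vertex of $W_{\sigma,i}$ has $d_0$-distance $1$ to each vertex of $A_0$, and $2-\sigma_j$ to each vertex of $A_j$ for $j\ge1$. It has $d_0$-distance $2$ to each vertex of any other $W_{\sigma',i'}$.

Now replace every zero length by $1/(20|V|)$. The actual distance satisfies $d_0\le d\le d_0+1/20$.

Suppose $(D,w)$ is a $\frac1{10}$-coreset with $|D|<n/2$. For $j\in[n]$, let $u_j:=1-w(D\cap A_j)$, and choose $\sigma_j\in\{\pm1\}$ with $\sigma_ju_j=|u_j|$. Since $|D|<n$, there are branch sets $W_{\sigma,i}$ and $W_{-\sigma,i'}$ that avoid $D$. Choose $c^+$ in the first and $c^-$ in the second.

Let $\mathrm{cost}_0$ and $\mathrm{err}_0$ denote cost and error under $d_0$. Every vertex of $X\cup D$ has $d_0$-distance at least 1 from $c^\pm$, so $d_0\le d\le1.05\,d_0$ on these pairs. The coreset guarantee therefore gives
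$$\frac{0.9}{1.05}\le\frac{\mathrm{cost}_0(D,c^\pm)}{\mathrm{cost}_0(X,c^\pm)}\le1.1\cdot1.05.$$
In particular,
$$\mathrm{err}_0(c^-)-\mathrm{err}_0(c^+)\le\tfrac14\big(\mathrm{cost}_0(X,c^-)+\mathrm{cost}_0(X,c^+)\big)=n.$$
However, each vertex of $D$ outside $A_1\cup\dots\cup A_n$ has the same $d_0$-distance to $c^+$ and $c^-$. So
$$\mathrm{err}_0(c^-)-\mathrm{err}_0(c^+)=2\sum_{j=1}^n|u_j|\ge2(n-|D|)>n,$$
a contradiction. ∎

*Proof of Theorem 1.4.* The graph excludes $K_{\beta+1,\,2^{\beta+1}}$, so item 1 follows from Theorem 3.1. Item 2 is Theorem 4.4.

To see that item 1 is tight, apply Theorem 4.1 with $s=t$ and $m=2^t$. For every $\epsilon\le1/30$ and every $t\ge2$ with $2^t\ge(t/\epsilon)^{20}$, it gives a graph with $\beta<t$ that requires size $\Omega(kt^2/\epsilon^2)$.

To see that item 2 is tight, take $G=K_{t,2^t}$, which has $\beta=t$. Under any edge lengths it has at most $|V|^2+1$ distinct balls, so $\mathrm{vc}(G)=O(t)$. Lemma 3.2 then gives $\frac1{10}$-coresets for 1-Median of size $\tilde O(t)$. ∎

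## References

1. N. Alon, L. Babai, A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*, 1986.
2. D. Baker, V. Braverman, L. Huang, S. H.-C. Jiang, R. Krauthgamer, X. Wu. Coresets for clustering in graphs of bounded treewidth. *ICML*, 2020. arXiv:1907.04733.
3. B. Berger. The fourth moment method. *SIAM J. Comput.*, 1997.
4. B. Bollobás, A. Thomason. Threshold functions. *Combinatorica*, 1987.
5. N. Bousquet, S. Thomassé. VC-dimension and Erdős–Pósa property. *Discrete Math.*, 2015.
6. V. Braverman, S. H.-C. Jiang, R. Krauthgamer, X. Wu. Coresets for clustering in excluded-minor graphs and beyond. *SODA*, 2021.
7. V. Chepoi, B. Estellon, Y. Vaxès. Covering planar graphs with a fixed number of balls. *Discrete Comput. Geom.*, 2007.
8. V. Cohen-Addad, A. Draganov, M. Russo, D. Saulpic, C. Schwiegelshohn. A tight VC-dimension analysis of clustering coresets with applications. *SODA*, 2025. arXiv:2501.06588.
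9. V. Cohen-Addad, P. N. Klein, C. Mathieu. Local search yields approximation schemes for $k$-means and $k$-median in Euclidean and minor-free metrics. *SIAM J. Comput.*, 2019.
10. V. Cohen-Addad, K. G. Larsen, D. Saulpic, C. Schwiegelshohn. Towards optimal lower bounds for $k$-median and $k$-means coresets. *STOC*, 2022.
11. V. Cohen-Addad, D. Saulpic, C. Schwiegelshohn. A new coreset framework for clustering. *STOC*, 2021.
12. D. Feldman, M. Langberg. A unified framework for approximating and clustering data. *STOC*, 2011.
13. J. Hodor, H. La, P. Micek, C. Rambaud. Centered colorings and weak coloring numbers in minor-closed graph classes. arXiv:2603.13097, 2026.
14. J. Hu, L. Huang, J. Li, B. Xu. Tight coreset bounds for $(k,z)$-clustering in Euclidean and doubling metrics. arXiv:2610.34373, 2026.
15. G. Joret, C. Rambaud. Neighborhood complexity of planar graphs. arXiv:2302.12633, 2023.
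16. K. Kluk, Ma. Pilipczuk, Mi. Pilipczuk, G. Stamoulis. Faster diameter computation in graphs of bounded Euler genus. arXiv:2502.07501, 2025.
17. H. Le, C. Wulff-Nilsen. VC set systems in minor-free (di)graphs and applications. *SODA*, 2024.
18. A. Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, 1985.
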